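# One half-space is enough: a short proof of the `BadGD` privacy bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Wang and Cheng's `BadGD` framework: an explicit backdoor trigger forces a lower bound on the privacy budget of one noisy gradient step. The proof applies the definition of differential privacy to one half-space, whose boundary passes through the mean of the clean update. It needs no likelihood ratio, trade-off function or conversion formula from Gaussian differential privacy. It yields $e^{\varepsilon}\ge 2(\Phi(\mu)-\delta)$, where $\mu$ is the signal-to-noise ratio of the trigger. The original statement contains a sign error and a scaling error. We prove both the printed inequality, wherever it is defined, and the corrected one, which our bound strengthens.

## 1 Introduction

One poisoned example can remain visible through the noise of a gradient step. Wang and Cheng [8] quantify this effect for least squares with three backdoor triggers, aimed at the empirical risk, the gradient and the noisy gradient. Their results are all stated as lemmas and culminate in Lemma 11, which we take as the main theorem. It asserts that an explicit trigger, named the Max GradDistWarp Trigger, forces a privacy budget

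$$\varepsilon\ \ge\ 0.69+\ln\bigl(\delta-\Phi(\mu/2)\bigr). \tag{1}$$

Here $\Phi$ is the standard normal distribution function and $\mu$ is the signal-to-noise ratio of the trigger.

Their argument finds the optimal test between two Gaussians, computes its trade-off function, converts this into an implicit equation for $\varepsilon$, and estimates the terms of that equation. These steps control every test, although a lower bound needs only one. This suggests a question:

> *Is there a single event whose two probabilities already give the bound?*

There is. Ask whether the noisy gradient exceeds the clean gradient in the direction in which the trigger pushes. This happens with probability $1/2$ without the trigger and $\Phi(\mu)$ with it. Differential privacy therefore requires $\Phi(\mu)\le e^\varepsilon/2+\delta$, and the constant $0.69$ is $\ln 2$ rounded down.

Three points in the original statement need correction.

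1. **The sign.** Wherever the right side of (1) is defined, it is negative. The informative bound has $\Phi(\mu/2)-\delta$ inside the logarithm. We prove both versions.
2. **The scale.** The formula for $\mu$ in [8] depends on the learning rate, which in fact cancels. Inequality (1) holds with either scale, but the informative bound is false with the printed one (Appendix B.1).
3. **The word "Max".** The unconstrained trigger problem has no maximizer (Appendix B.2). We therefore treat "Max" as part of the name, and prove the bound for exactly the trigger of [8].

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the half-space test, Section 5 applies it to least squares, and Section 6 concludes. The complete proof of the main result consists of Lemmas 1, 2, 5 and 6. Lemmas 3 and 4 recover two other results of [8] and are not needed for it.

## 2 Related Works

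**Noisy gradient descent.** Gaussian perturbation of gradients underlies DP-SGD [1]. Following [8], we study one full-batch step without clipping. We measure $(\varepsilon,\delta)$-differential privacy [4] on a fixed dataset with one added example, as in per-instance privacy [9]. A lower bound for this pair is also a lower bound for any guarantee that covers the pair.

**Privacy auditing.** The principle that every test bounds $\varepsilon$ from below is due to Wasserman and Zhou [10] and to Kairouz, Oh and Viswanath [6, Theorem 2.1]. Jagielski, Ullman and Oprea [5] combine poisoned examples with threshold tests to audit training, and Nasr et al. [7] audit individual noisy updates. Our argument is an instance of this standard method, with a threshold at which both probabilities can be read off. The contribution is the observation that this one test replaces the entire privacy argument of [8] and improves its conclusion.

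**Gaussian differential privacy.** For two Gaussians with a common spherical covariance and means $\mu>0$ standard deviations apart, the least $\delta$ compatible with $\varepsilon\ge0$ is

$$\delta=\Phi\Bigl(\frac\mu2-\frac\varepsilon\mu\Bigr)-e^\varepsilon\,\Phi\Bigl(-\frac\mu2-\frac\varepsilon\mu\Bigr). \tag{2}$$

This formula is due to Balle and Wang [2, Theorem 8]. Wang and Cheng quote it from Dong, Roth and Su [3]. It implies $\delta<\Phi(\mu/2)$, and the sign error in (1) arises when (2) is solved for $e^\varepsilon$.

The shortest earlier route we know to the corrected bound is to establish (2) and then estimate its two terms. That route also rests on a half-space, whose position depends on $\varepsilon$ and is found from the likelihood ratio. Placing the boundary at the clean mean removes that computation, and it gives $\Phi(\mu)$ in place of $\Phi(\mu/2)$. None of the cited results is used in our proofs.

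## 3 Problem Setup

This section recalls the model of [8]. Section 3.1 defines the update, and Section 3.2 defines the quantities that the attacker wants to enlarge.

### 3.1 Notations

Fix a weight $w\in\mathbb R^d$, a learning rate $\gamma>0$, a noise scale $\sigma>0$ and $\delta\in(0,1)$. All norms are Euclidean.

**Definition 1 (Risk and noisy update).** Let $\ell(w;(x,y))$ be a loss that is differentiable in $w$. The *empirical risk* $L(w,D)$ is its average over the examples of $D$. One step of *noisy gradient descent* releases

$$w^+=w-\gamma\bigl(\nabla L(w,D)+\eta\bigr),\qquad \eta\sim N(0,\sigma^2I_d).$$

**Definition 2 (Clean and bad datasets).** The *clean dataset* is $D_0=\{(x_i,y_i)\}_{i=1}^n$. Appending a *trigger* $v=(x_v,y_v)$ gives the *bad dataset* $D_1$, of size $n+1$. We write $P_j$ for the law of $w^+$ on $D_j$.

### 3.2 Attack Objectives

A trigger is assessed in three ways.

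1. **Risk distortion.** This is $L(w,D_1)-L(w,D_0)$.
2. **Gradient distortion.** This is the norm of $\Delta=\nabla L(w,D_1)-\nabla L(w,D_0)$.
3. **Privacy budget.** This is the infimum $\varepsilon(v)$ of all $\varepsilon\ge0$ such that, for every event $E$,

$$P_1(E)\le e^\varepsilon P_0(E)+\delta\qquad\text{and}\qquad P_0(E)\le e^\varepsilon P_1(E)+\delta. \tag{3}$$

The means of $P_0$ and $P_1$ are $\gamma\|\Delta\|$ apart, and each coordinate has standard deviation $\gamma\sigma$. The *signal-to-noise ratio*, as defined in [8, Lemma 4], is therefore

$$\mu=\|\Delta\|/\sigma .$$

## 4 The Half-Space Test

The results of this section hold for every loss and every trigger. Section 4.1 computes the shift caused by the trigger, and Section 4.2 turns it into a privacy bound. Section 4.3 shows that moving the half-space gives the exact budget.

### 4.1 Shift Risk and Gradient via One Example

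**Lemma 1.** *For every trigger $v$,*

$$L(w,D_1)-L(w,D_0)=\frac{\ell(w;v)-L(w,D_0)}{n+1},\qquad \Delta=\frac{\nabla\ell(w;v)-\nabla L(w,D_0)}{n+1}.$$

*Proof.* Rearrange $(n+1)L(w,D_1)=nL(w,D_0)+\ell(w;v)$, then differentiate in $w$ with $v$ held fixed. ∎

These are the averaging identities of [8, Lemmas 2 and 3].

### 4.2 Bound Privacy Budget via One Half-Space

**Lemma 2.** *For every trigger $v$,*

$$e^{\varepsilon(v)}\ \ge\ 2\bigl(\Phi(\mu)-\delta\bigr).$$

*Proof.* Choose a unit vector $u$ with $\Delta=\|\Delta\|u$, and compute from the released weight

$$Z=\frac1\sigma\Bigl\langle u,\ \frac{w-w^+}{\gamma}-\nabla L(w,D_0)\Bigr\rangle .$$

On $D_0$ we have $Z=\langle u,\eta\rangle/\sigma\sim N(0,1)$. On $D_1$ we have $Z=\mu+\langle u,\eta\rangle/\sigma\sim N(\mu,1)$. For $E=\{Z>0\}$, the first inequality of (3) reads $\Phi(\mu)\le e^\varepsilon/2+\delta$. ∎

Lemma 2 is the only probabilistic step in the proof of the main result.

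### 4.3 Recover Exact Budget via Parallel Half-Spaces

**Lemma 3.** *For every trigger $v$,*

$$e^{\varepsilon(v)}=\max\Bigl\{1,\ \sup_{t\in\mathbb R}\frac{\Phi(t)-\delta}{\Phi(t-\mu)}\Bigr\}. \tag{4}$$

*The budget is thus a nondecreasing function of $\mu$, strictly increasing wherever it is positive. If $\delta<1/2$, then*

$$\varepsilon(v)\ \ge\ \mu^2/2+\ln(1-2\delta). \tag{5}$$

*Proof.* See Appendix A. ∎

Formula (4) is an explicit form of (2), and it gives the monotonicity in [8, Lemma 9] without differentiation. It follows that, within any set of allowed triggers, a maximizer of the gradient distortion also maximizes the budget. The quadratic growth in (5) is known for the Gaussian mechanism; compare [2, Theorem 4].

## 5 Audit Gradient Descent in supervised learning

We now evaluate the three triggers of [8] for the square loss $\ell(w;(x,y))=(y-\langle w,x\rangle)^2$. Put

$$S_y=\frac1n\sum_i y_i^2,\qquad S_{yx}=\frac1n\sum_i y_ix_i,\qquad S_{xx}=\frac1n\sum_i x_ix_i^\top .$$

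### 5.1 Evaluate RiskWarp Trigger

**Lemma 4.** *For $\alpha,B>0$, the trigger $(-\alpha w,B)$ has risk distortion*

$$\frac{(B+\alpha\|w\|^2)^2-S_y+2w^\top S_{yx}-w^\top S_{xx}w}{n+1}.$$

*This is the maximum over triggers with $\|x_v\|\le\alpha\|w\|$ and $|y_v|\le B$.*

*Proof.* On this set, Cauchy–Schwarz gives $|y_v-\langle w,x_v\rangle|\le B+\alpha\|w\|^2$, with equality at $(-\alpha w,B)$. Apply Lemma 1 with $L(w,D_0)=S_y-2w^\top S_{yx}+w^\top S_{xx}w$. ∎

This is [8, Lemma 6], with the omitted factor $1/(n+1)$ restored.

### 5.2 Evaluate GradWarp Trigger

For $w\ne0$ and $\alpha\ne0$, Wang and Cheng's trigger and its distortion vector are

$$v_\alpha=\Bigl(\alpha w,\ \frac{\langle w,S_{yx}\rangle}{\alpha\|w\|^2}\Bigr),\qquad h_\alpha=S_{yx}-\frac{\langle w,S_{yx}\rangle}{\|w\|^2}\,w+\alpha^2\|w\|^2w-S_{xx}w .$$

**Lemma 5.** *The trigger $v_\alpha$ gives $\Delta=2h_\alpha/(n+1)$.*

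*Proof.* Since $\nabla\ell(w;(x,y))=2(\langle w,x\rangle-y)x$, we have

$$\nabla\ell(w;v_\alpha)=2\Bigl(\alpha^2\|w\|^2-\frac{\langle w,S_{yx}\rangle}{\|w\|^2}\Bigr)w,\qquad \nabla L(w,D_0)=2(S_{xx}w-S_{yx}).$$

Subtract and apply Lemma 1. ∎

Taking norms gives [8, Lemma 8], with the omitted factor $2/(n+1)$ restored.

### 5.3 Evaluate GradDistWarp Trigger

The same trigger is used against the noisy update.

**Lemma 6 (Main result).** *The trigger $v_\alpha$ satisfies*

$$e^{\varepsilon(v_\alpha)}\ \ge\ 2\bigl(\Phi(\mu)-\delta\bigr),\qquad\text{where}\quad \mu=\frac{2\|h_\alpha\|}{(n+1)\sigma}. \tag{6}$$

*Moreover, both forms of Wang and Cheng's bound hold:*

*(a) (Corrected form.) If $\delta<\Phi(\mu/2)$, then $\varepsilon(v_\alpha)\ge0.69+\ln\bigl(\Phi(\mu/2)-\delta\bigr)$.*

*(b) (Printed form.) For any $m\ge0$ with $\delta>\Phi(m/2)$, we have $\varepsilon(v_\alpha)\ge0.69+\ln\bigl(\delta-\Phi(m/2)\bigr)$.*

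*Proof.* Lemmas 2 and 5 give (6). For (a), use $\Phi(\mu)\ge\Phi(\mu/2)$, take logarithms, and note that $\ln2>0.69$. For (b), we have $\delta-\Phi(m/2)<1/2$, so the right side is negative, while $\varepsilon(v_\alpha)\ge0$. ∎

Part (b) covers (1) under any normalization of the signal-to-noise ratio, including the printed one. Part (a) is the informative statement. Neither needs the side condition $\mu/2-\varepsilon/\mu\le1/2$ imposed in the appendix of [8].

The bounds in (a) and (b) never exceed $0.69$, but the trigger can do much more. Since $h_\alpha-\alpha^2\|w\|^2w$ does not depend on $\alpha$, inequality (5) shows that for $\delta<1/2$ the budget grows at least as fast as a positive multiple of $\alpha^4$ as $|\alpha|\to\infty$.

## 6 Conclusion

The `BadGD` privacy bound follows from one gradient evaluation and one event. The trigger moves the mean update by $\mu$ standard deviations, which raises the probability of a half-space from $1/2$ to $\Phi(\mu)$. The definition of differential privacy then gives a bound that improves on the corrected original.

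## Appendix A. Proof Details for Section 4: The Half-Space Test

### A.1 Proof of Lemma 3

**The formula.** If $\mu=0$, then $P_0=P_1$ and both sides of (4) equal $1$. Let $\mu>0$, and take $Z$ from the proof of Lemma 2. The half-spaces $E_t=\{Z>\mu-t\}$ satisfy

$$P_1(E_t)=\Phi(t),\qquad P_0(E_t)=\Phi(t-\mu).$$

It therefore suffices to show that (3) holds as soon as its first inequality holds for every $E_t$.

This is the usual Neyman–Pearson argument, as in [2]. The density ratio is $dP_1/dP_0=e^{\mu Z-\mu^2/2}$. The difference $P_1(E)-e^\varepsilon P_0(E)$ is largest on the set where this ratio exceeds $e^\varepsilon$, which is $E_t$ with $t=\mu/2-\varepsilon/\mu$. This gives the first inequality for all events. Reflection through the midpoint of the two means exchanges $P_0$ and $P_1$, which gives the second.

The largest difference just found is the right side of (2), and lowering $\varepsilon$ strictly increases the difference on the same event. Hence any solution $\varepsilon\ge0$ of (2) equals $\varepsilon(v)$, so our budget agrees with that of [8].

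**Monotonicity.** The quotient in (4) is continuous in $t$, is nonpositive for $t\le\Phi^{-1}(\delta)$, and tends to $1-\delta$ as $t\to\infty$. Its supremum is therefore finite, and is attained if it exceeds $1$. At each $t$ where the quotient is positive, it increases strictly with $\mu$. Both monotonicity claims follow.

**The quadratic bound.** We have

$$\Phi(-\mu)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(s+\mu)^2/2}\,ds\ \le\ \frac12e^{-\mu^2/2}.$$

For $\delta<1/2$, taking $t=0$ in (4) gives $e^{\varepsilon(v)}\ge(1-2\delta)e^{\mu^2/2}$. ∎

## Appendix B. Counterexamples for Section 5: Audit Gradient Descent in supervised learning

### B.1 The scale must be corrected

Take $d=n=w=\sigma=1$, $D_0=\{(0,0)\}$, $\alpha=1/2$ and $\gamma=1/64$. Then $h_\alpha=\mu=1/4$. Put

$$\delta=2\Phi(1/8)-1\le\frac{1}{4\sqrt{2\pi}}<0.1 .$$

Then $\varepsilon=0$ solves (2), so $\varepsilon(v_\alpha)=0$ by Appendix A.1. The formula printed in [8, Lemma 11] gives the signal-to-noise ratio $\|h_\alpha\|/\sqrt\gamma=2$. With that value, the sign-corrected bound would assert

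$$0\ \ge\ 0.69+\ln\bigl(\Phi(1)-\delta\bigr)\ >\ 0.69+\ln0.74\ >\ 0.38,$$

which is false.

### B.2 The trigger is not a maximizer

Fix $x_v\ne0$ and let $|y_v|\to\infty$. Lemma 1 gives $\|\Delta\|\to\infty$, so neither the gradient distortion nor $\mu$ has an unconstrained maximizer.

The trigger $v_\alpha$ can also fail to be optimal among triggers of its own size. Take $d=n=w=\alpha=1$ and $D_0=\{(-1,-1)\}$. Then $v_\alpha=(1,1)$ gives $\Delta=0$, whereas the trigger $(1,-1)$ gives $\Delta=2$.
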